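# Triangles, Hosts and the Minimum Cuts of Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which set families are the family of all minimum cuts of a strongly connected directed network. They are the nonempty families that satisfy four closure axioms and whose complements satisfy them too. No axiom can be dropped. The proof gives an integrality theorem: for every strongly connected network, some strongly connected unweighted digraph on the same vertices (not necessarily a subgraph) enters each minimum cut exactly once. It follows that the minimum cuts of a strongly connected network with $n$ vertices and real capacities are also the minimum cuts of an integral network of connectivity at most $n(n-1)$. Connectivity $(n-2)/4$ can be necessary.

## 1. Introduction

Consider a directed network on a vertex set $V$. A *cut* is a nonempty proper subset of $V$. It is *minimum* if the capacity entering it is as small as possible. Two cuts $X,Y$ *cross* if $X\cap Y$, $X-Y$, $Y-X$ and $V-(X\cup Y)$ are all nonempty. It is classical that the intersection and union of two crossing minimum cuts are minimum cuts.

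Gabow found a second restriction while studying centroids of set families [G93]. A *triangle* is a triple of sets that pairwise meet but have no common element. In a strongly connected network, the minimum cuts that avoid a given vertex contain no triangle. We ask what other restrictions there are. In other words, which families are the minimum cuts of a directed network?

We answer this for strongly connected networks. (For the other networks the minimum cuts, with $\emptyset$ and $V$, are the closed sets of a digraph, and the question is easy.) The answer consists of four axioms. The first is the crossing rule. The second strengthens the restriction on triangles. The third concerns partitions of $V$. The fourth is an exchange rule involving four cuts.

To realize a family that satisfies the axioms, we construct digraphs of connectivity one. A *host* of a family is a strongly connected digraph on $V$ that enters each member exactly once. We show that such a family has a host, and that its members are the only cuts entered exactly once by all of its hosts. Adding up hosts gives the desired network.

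This has consequences that do not mention the axioms. The minimum cuts of any strongly connected network have a host with at most $2n-2$ edges. They can be reproduced exactly with integral capacities of size $O(n^2)$. Also, in the cut relaxation of strong connectivity on a complete digraph, any collection of cut constraints that can be made tight together can be made tight by a 0-1 point.

We now compare with earlier work. The minimum $s,t$-cuts of a network are the closed sets of a digraph [PQ], and there are no further restrictions. The minimum cuts of a connected undirected network are represented by a cactus [DKL], and they are intervals of a circular order [B, DKL]. Dinitz and Nutov [DN] characterize the families represented by a cactus: they are closed under complement, obey the crossing rule, and contain no symmetric difference of two crossing members. Fleiner and Jordán [FJ] represent all crossing families that are closed under complement. Our axioms are the directed counterpart of the characterization in [DN], and hosts take the place of the circular order.

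For directed networks, [G93, G16] give compact representations of the minimum cuts, and [FLSW] finds one minimum cut in almost-linear time. The representation of [G93] applies to every crossing family, so it does not single out the families that come from networks. Schrijver [S] characterizes the crossing families with a packing property, which is a different question. We know of no earlier characterization of directed minimum cuts, and no earlier proof that hosts exist.

We borrow the word "host" from the theory of families of subtrees of a tree; see [CNSS, DG]. The special case where all members avoid one vertex (Corollary 6.2) is close to that theory. The general case has to deal with cycles of cuts that cover $V$.

The paper is organized as follows. Section 2 gives the axioms, proves they are necessary, and states the host theorem. The next three sections prove that theorem by induction. Section 3 splits the family along a member that no other member crosses, a standard device in the study of tight cuts. Section 4 gives a second reduction, which deletes a set of vertices and later restores it. Section 5 shows that when neither reduction applies, the family consists of arcs of a cycle, or of singletons and their complements. Section 6 derives the characterization and its consequences. Section 7 shows that the axioms are independent.

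We end this section with notation. Throughout, $n=|V|\ge2$. We write $S+v$ and $S-v$ for $S\cup\{v\}$ and $S-\{v\}$. Set $X$ *misses* $S$ if they are disjoint. It *splits* $S$ if it meets $S$ without containing $S$. For a family $\mathcal F$ of cuts, $\overline{\mathcal F}$ is the family of their complements.

A *network* assigns a nonnegative real capacity to each ordered pair of distinct vertices. A *digraph* may have parallel edges, and we identify it with an integral network. The capacity entering $X$ is $\rho(X)$. The capacity joining $X$ and $Y$, in both directions together, is $d(X,Y)$. The *connectivity* $\lambda$ is the least value of $\rho$ on a cut, and the network is *strongly connected* if $\lambda>0$. We use the standard identity
$$\rho(X)+\rho(Y)=\rho(X\cap Y)+\rho(X\cup Y)+d(X-Y,\,Y-X).\tag{1}$$
Reversing a directed cycle of a digraph changes no value of $\rho$. Hence any given edge of a host can be reversed by reversing a cycle through it, and the result is a host.

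## 2. The axioms

This section presents the axioms and the elementary facts that we use about them.

Let $X$ and $Y$ cross. A set is *opposite* to $X,Y$ if it contains $V-(X\cup Y)$ and misses $X\cap Y$. The axioms for a family $\mathcal G$ of cuts are as follows.

**(A1)** If $X,Y\in\mathcal G$ cross, then $X\cap Y$ and $X\cup Y$ are in $\mathcal G$.

**(A2)** If $X,Y,Z\in\mathcal G$ form a triangle, then $X\cup Y\cup Z=V$, and $X\cap Y$, $Y\cap Z$, $Z\cap X$ are in $\mathcal G$.

**(A3)** If $V$ is partitioned into members of $\mathcal G$, then the complement of each part is in $\mathcal G$.

**(A4)** If $X,Y\in\mathcal G$ cross and $Z,Z'\in\mathcal G$ are opposite to $X,Y$, then $(Z-Y)\cup(Z'-X)\in\mathcal G$.

The set in (A4) is opposite to $X,Y$. It agrees with $Z$ on $X-Y$ and with $Z'$ on $Y-X$. Call $\mathcal F$ *admissible* if both $\mathcal F$ and $\overline{\mathcal F}$ satisfy (A1)–(A4). Each of (A1) and (A4) holds for $\mathcal F$ iff it holds for $\overline{\mathcal F}$.

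**Lemma 2.1.** The minimum cuts of a strongly connected network form an admissible family.

**Proof.** Reversing all edges complements the family. So it suffices to check the axioms for the minimum cuts themselves. If minimum cuts $X,Y$ cross, then (1) gives (A1) and also
$$d(X-Y,\,Y-X)=0.\tag{2}$$

For (A2), the three pairwise intersections are disjoint cuts. An edge entering $X\cap Y$ enters $X$ or $Y$, and similarly for the other two. So the three intersections have total in-degree at most $3\lambda$, and each is minimum. Suppose $X\cup Y\cup Z\ne V$. Then $X$ and $Y$ cross, and $Z\cap(X\cup Y)$ is minimum by (A1). This set is the union of the nonempty sets $Z\cap X\subseteq X-Y$ and $Z\cap Y\subseteq Y-X$. By (2) its in-degree is at least $2\lambda$, a contradiction.

For (A3), the parts $X_i$ of a partition satisfy $\sum\rho(V-X_i)=\sum\rho(X_i)$. Each term on the left is at least $\lambda$, and each term on the right equals $\lambda$.

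For (A4), let $W=(Z-Y)\cup(Z'-X)$ and $W'=(Z'-Y)\cup(Z-X)$. Both are cuts. By (2), every edge of positive capacity avoids $X-Y$ or avoids $Y-X$. On the ends of such an edge, $W$ and $W'$ agree with $Z$ and $Z'$ in some order. Thus $\rho(W)+\rho(W')=2\lambda$, and $W$ is minimum. ∎

Say that $\mathcal F$ is *determined by its hosts* if it has a host, and every cut not in $\mathcal F$ is entered at least twice by some host.

**Theorem 2.1.** Every admissible family is determined by its hosts.

The proof is by induction on $n$. Through the end of Section 5, fix an admissible family $\mathcal F$ and assume the theorem for smaller ground sets. Members of $\mathcal F$ are *tight*, and members of $\overline{\mathcal F}$ are *cotight*. The hosts of $\overline{\mathcal F}$ are the reverses of the hosts of $\mathcal F$. So every statement has a *dual*, obtained by applying it to $\overline{\mathcal F}$.

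For a cut $K$, the *contraction* $\mathcal F/K$ consists of the tight sets that do not split $K$, with $K$ regarded as one vertex $[K]$. Every set produced by an axiom is a Boolean combination of the sets in its hypothesis. Hence $\mathcal F/K$ is admissible.

**Lemma 2.2.**

(i) If tight sets $X,Y$ meet and $X\cup Y\neq V$, then $X\cap Y$ and $X\cup Y$ are tight.

(ii) Tight sets that pairwise meet and do not cover $V$ have a common vertex.

(iii) Let $X,Y$ be tight with $X\cup Y\ne V$. If some cotight subset of $X\cup Y$ meets both $X$ and $Y$, then $X\cup Y$ is tight.

(iv) A tight set that is a union of cotight sets is cotight.

**Proof.** (i) The sets cross or are nested.

(ii) Let the sets be $X_1,\dots,X_k$. Any three of them have a common vertex, by (A2). So the tight sets $X_i\cap X_k$, $i<k$, pairwise meet. Use induction on $k$.

(iii) By (i) we may assume $X$ and $Y$ are disjoint. Then $V-X$, $V-Y$ and the given cotight set form a triangle. By (A2), $V-(X\cup Y)$ is cotight.

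(iv) Call the set $K$. Its maximal cotight subsets are disjoint, by the dual of (i). Together with $V-K$ they partition $V$ into cotight sets. Apply (A3) to $\overline{\mathcal F}$. ∎

We use part (i) without further reference.

A *square* is a partition $(A,M,R,B)$ of $V$ into nonempty sets such that $A\cup M$ and $A\cup R$ are tight. Thus squares correspond to crossing pairs. In a square, $A$ is tight, while $B$, $B\cup M$ and $B\cup R$ are cotight. The dual square is $(B,M,R,A)$. An *opposite set* of the square is a tight set that contains $B$ and misses $A$. Its complement is an opposite set of the dual square. Any statement about $M$ has a symmetric version for $R$.

**Lemma 2.3.** Let $(A,M,R,B)$ be a square, and let $X$ be a tight set that misses $A$.

(i) If $X$ meets both $M$ and $R$, then $X$ is an opposite set.

(ii) $X\cap M$ is empty or tight.

**Proof.** If $X$ meets $M$ and $R$, then $X$, $A\cup M$, $A\cup R$ is a triangle, and (A2) gives both claims. If $X$ meets $M$ and misses $R$, then $X\cap(A\cup M)$ is tight. ∎

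## 3. Uncrossed members

This section gives the first reduction. A set is *uncrossed* if it crosses no tight set.

**Lemma 3.1.** If some uncrossed tight set $K$ has $2\le|K|\le n-2$, then $\mathcal F$ is determined by its hosts.

**Proof.** Let $L=V-K$. Every tight set belongs to $\mathcal F/K$ or to $\mathcal F/L$, and induction applies to both families. Take any hosts $H_1$ of $\mathcal F/K$ and $H_2$ of $\mathcal F/L$. Let $u[K]$ be the unique edge of $H_1$ entering $[K]$. Let $[L]v$ be the unique edge of $H_2$ entering $K$.

Form a digraph $H$ from the edges of $H_1$ inside $L$, the edges of $H_2$ inside $K$, the edge $uv$, and the following edges from $K$ to $L$.

If $K$ is cotight, then $H_1$ has a single edge $[K]y$ leaving $[K]$, and $H_2$ has a single edge $x[L]$ leaving $K$. Add $xy$.

Otherwise, Lemma 2.2(iv) gives a vertex $t\in K$ that is in no cotight subset of $K$. Its dual gives a vertex $s\in L$ that is in no tight subset of $L$. Add $ty$ for each edge $[K]y$ of $H_1$, and add $xs$ for each edge $x[L]$ of $H_2$.

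Contracting $K$ in $H$ gives $H_1$, with extra edges $[K]s$ in the second case. These extra edges enter no member of $\mathcal F/K$, by the choice of $s$. Similarly, contracting $L$ gives $H_2$ and possibly extra edges $t[L]$, which enter no member of $\mathcal F/L$. So $H$ enters each tight set once.

Every vertex of $K$ reaches $L$ in $H$, and every vertex of $L$ reaches $u$ within $L$. Vertex $v$ reaches all of $K$ within $K$, and from there it reaches all of $L$. Thus $H$ is strongly connected, and it is a host.

Now let $Z$ be a cut that is not tight. If $Z$ does not cross $K$, it is a cut of one of the two contractions. Choose the host of that contraction to enter $Z$ at least twice. Then so does $H$.

Suppose $Z$ crosses $K$. In every host, (1) gives
$$\rho(Z)=\rho(Z\cap K)+\rho(Z\cup K)-1+d(Z-K,\,K-Z).$$
If $Z\cap K$ or $Z\cup K$ is not tight, the previous paragraph supplies a host with $\rho(Z)\ge2$. So assume both are tight.

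Some edge of $H_2$ joins $K-Z$ and $[L]$. Otherwise $Z\cap K$ would be entered both by $[L]v$ and by an edge leaving $K-Z$. By reversing a cycle if necessary, we may assume that this edge enters $K$. That is, $v\in K-Z$. Likewise some edge of $H_1$ joins $Z-K$ and $[K]$. Otherwise $Z\cup K$ would be entered both by $u[K]$ and by an edge entering $Z-K$. So we may assume $u\in Z-K$. The edge $uv$ now gives $\rho(Z)\ge2$ in $H$. ∎

## 4. Squares with no opposite set

This section gives the second reduction. Assume that some square has no opposite set. Among such squares choose $(A,M,R,B)$ with $|A\cup B|$ minimum. This choice is preserved by duality and by exchanging $M$ and $R$. Put $U=V-M$. We will build a host on $U$ and then attach the vertices of $M$.

**Lemma 4.1.**

(i) A tight set that misses $A$ and meets $M$ is contained in $M$.

(ii) Let $S\subseteq A\cup M$ be tight and meet both $A$ and $M$. Then no cotight subset of $A$ contains $S\cap A$.

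**Proof.** (i) Call the set $X$. It is not an opposite set, so it does not contain $B$. By Lemma 2.3(i) it misses $R$. Suppose it meets $B$. Then $A\cup M\cup X$ is tight, and $(A,\,M\cup X,\,R,\,B-X)$ is a square. By minimality this square has an opposite set $X'$. The cotight set $B$ lies in $X\cup X'$ and meets both sets, and $X\cup X'$ misses $A$. By Lemma 2.2(iii), $X\cup X'$ is tight. It is an opposite set of the original square, a contradiction.

(ii) Suppose $S\cap A\subseteq W\subseteq A$ with $W$ cotight. We have $W\ne A$, since otherwise $V-A$ is an opposite set. The tight sets $S$, $A\cup R$, $V-W$ form a triangle, so $(A-W)\cup R$ is tight. Hence $(A-W,\,M\cup W,\,R,\,B)$ is a square. By minimality it has an opposite set $X'$.

Since $X'$ is not an opposite set of the original square, it meets $W$. So $X'$, $A$, $V-W$ is a triangle, and $X'-W$ is tight. But $X'-W$ contains $B$ and misses $A$, a contradiction. ∎

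**Lemma 4.2.** Each $v\in M$ has vertices $\alpha(v)\in A$ and $\beta(v)\in B$ such that every tight set $X$ that splits $U$ satisfies
$$\beta(v)\in X\ \Longrightarrow\ v\in X\ \Longrightarrow\ \alpha(v)\in X.$$
Furthermore $A\cup(X\cap M)$ is tight for each such $X$.

**Proof.** We construct $\alpha(v)$; the dual construction gives $\beta(v)$. Let $\mathcal S$ be the family of tight subsets of $A\cup M$ that contain $v$ and meet $A$. It contains $A\cup M$. The intersection $S$ of its members is tight. Lemma 2.2(ii), applied to $\mathcal S$ together with $A$, shows that $S$ meets $A$. So $S$ is the smallest member of $\mathcal S$, and $S\cap A$ is tight.

Consider a cotight set $W\subseteq A$ that meets $S$. By Lemma 4.1(ii), $S-W$ meets $A$. If $W\not\subseteq S$, then $S-W$ is tight and is a smaller member of $\mathcal S$. Thus $W\subseteq S\cap A$. If such sets $W$ covered $S\cap A$, then $S\cap A$ would be cotight by Lemma 2.2(iv), contrary to Lemma 4.1(ii). So we can choose $\alpha(v)\in S\cap A$ lying in no cotight subset of $A$.

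Let $X$ be tight, contain $v$ and split $U$. By Lemma 4.1(i) it meets $A$. If $X\cup A\cup M\ne V$, then $X\cap(A\cup M)\in\mathcal S$, so $\alpha(v)\in X$. Otherwise $V-X$ is a cotight subset of $A\cup M$ that is not contained in $M$. By the dual of Lemma 4.1(i) it misses $M$. So it is a subset of $A$, and again $\alpha(v)\in X$.

The last claim is clear unless $X$ splits $M$. In that case the implications show that $X$ meets $A$ and omits a vertex of $B$. Then $(X\cup A)\cap(A\cup M)$ is tight. ∎

Define a family on $U$ by
$$\mathcal F_1=\{X\cap U\mid X\text{ is tight and splits }U\}.$$

**Lemma 4.3.** $\mathcal F_1$ is admissible.

**Proof.** Consider any collection of tight sets that split $U$. By Lemma 4.2, if they have no common vertex in $U$ then they have none in $V$. If they cover $U$ then they cover $V$. So a crossing pair, a triangle, a partition, or a crossing pair with opposite sets in $\mathcal F_1$ lifts to the same configuration in $\mathcal F$.

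Apply the corresponding axiom in $\mathcal F$ and intersect the resulting sets with $U$. These intersections are the sets required by the axiom for $\mathcal F_1$. They are cuts of $U$, so they belong to $\mathcal F_1$. The covering condition in (A2) is also inherited. The argument for $\overline{\mathcal F_1}$ is dual. ∎

**Lemma 4.4.** If some square has no opposite set, then $\mathcal F$ is determined by its hosts.

**Proof.** Obtain $\mathcal F_2$ from $\mathcal F$ by contracting $A$ to a vertex $t$ and $B\cup R$ to a vertex $s$. Induction applies to $\mathcal F_1$ and $\mathcal F_2$. Take any hosts $H_1$ and $H_2$ of these families.

No member of $\mathcal F_2$ contains $s$ and omits $t$, since it would be an opposite set. So we can add an edge $ts$ to $H_2$ and then reverse a cycle through it. This gives a host $H_2'$ that has an edge $st$ and enters every set at least as often as $H_2$ does. The edge $st$ enters the members $\{t\}$ and $M+t$. Hence no other edge of $H_2'$ enters $t$ or leaves $s$.

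Form $H$ by adding to $H_1$ the edges of $H_2'$ that have an end in $M$. In doing so, replace each edge $tv$ by $\alpha(v)v$ and each edge $vs$ by $v\beta(v)$. In $H_2'$, every vertex of $M$ is reached from $t$, and reaches $s$, by paths whose interior lies in $M$. So $H$ is strongly connected.

A cut that does not split $U$ has the same in-degree in $H$ and $H_2'$. Next consider a tight set $X$ that splits $U$. It is entered once by $H_1$. By Lemma 4.2, no edge $\alpha(v)v$ or $v\beta(v)$ enters it. Also $(X\cap M)+t$ is a member of $\mathcal F_2$ that is entered by $st$, so no edge inside $M$ enters $X$. Thus $H$ is a host of $\mathcal F$.

Now let $Z$ be a cut that every host of $\mathcal F$ enters exactly once. We must show that $Z$ is tight. If $Z$ does not split $V-M$, then every $H_2$ enters it once, so it belongs to $\mathcal F_2$ and is tight. By symmetry we may assume that $Z$ splits both $V-M$ and $V-R$.

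Each $H_1$ enters $Z\cap U$. So it does so exactly once, and no other edge of $H$ enters $Z$. This has two consequences. First, $Z\cap U\in\mathcal F_1$, so some tight set $X$ agrees with $Z$ outside $M$. Second, $st$ is the only edge of $H_2'$ entering $(Z\cap M)+t$. This holds for every choice of $H_2$, so $A\cup(Z\cap M)$ is tight.

By symmetry some tight set $Y$ agrees with $Z$ outside $R$, and $A\cup(Z\cap R)$ is tight. Hence $T=A\cup(Z\cap M)\cup(Z\cap R)$ is tight. It agrees with $Z$ outside $A\cup B$.

Suppose $Z$ meets $A$ and does not contain $B$. Then $X,Y,T$ have a common vertex in $A$ and omit a common vertex of $B$. So all sets formed from them by unions and intersections are tight. At each vertex at least two of $X,Y,T$ agree with $Z$. Therefore
$$Z=(X\cap Y)\cup(X\cap T)\cup(Y\cap T)$$
is tight.

By duality it remains to treat the case where $Z$ misses $A$. Then $X$ and $Y$ miss $A$. If $Z$ meets $M$, so does $Y$, and Lemma 4.1(i) gives $Y\subseteq M$. Hence $Z\subseteq M\cup R$. Since $Z$ splits $U$, it meets $R$ as well. But $H$ has no edge between $M$ and $R$, so it enters $Z$ at least twice, a contradiction. Thus $Z$ misses $M$, and by symmetry it misses $R$. So $Z\subseteq B$. Then $X$ meets $B$, so it misses $M$ by Lemma 4.1(i). Hence $Z=X$ is tight. ∎

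## 5. Cycles and stars

This section completes the proof of Theorem 2.1. By Lemmas 3.1 and 4.4 we may assume two things:

(a) Every uncrossed tight set has size $1$ or $n-1$.

(b) Every square has an opposite set.

Both assumptions are preserved by duality. We first treat the case where a square exists.

**Lemma 5.1.** There are no disjoint nonempty sets $A,M_1,M_2,M_3$, with union different from $V$, such that each $A\cup M_i$ is tight.

**Proof.** Suppose there are, and let $B$ be the rest of $V$. The square $(A,\,M_1\cup M_2,\,M_3,\,B)$ has an opposite set $X$.

Suppose $X$ meets $M_i$ and $M_j$, where $i\ne j$. The triangle $X$, $A\cup M_i$, $A\cup M_j$ covers $V$, so $X$ meets all three sets $M_k$. By Lemma 2.3(ii), $X\cap(M_1\cup M_2)$ is tight. It forms a triangle with $A\cup M_1$ and $A\cup M_2$ that misses $B$, contrary to (A2).

So $X$ meets at most one $M_i$. Each $B\cup M_i$ is cotight, so dually $V-X$ meets at most one $M_i$. This is impossible. ∎

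Choose a square $(A,M,R,B)$ with $|A\cup B|$ minimum.

**Lemma 5.2.** $|A|=|B|=1$.

**Proof.** By (a) and duality it suffices to show that $A$ is uncrossed. Suppose a tight set $Y$ crosses $A$.

First suppose $Y$ misses $M\cup R$. Then $A\cup(Y\cap B)$ is tight and $Y\cap B\neq\emptyset$. Lemma 5.1 forces $B\subseteq Y$. So $M\cup R$ is cotight, contrary to the dual of Lemma 2.3(i).

Thus $Y$ meets $M$, say. If $Y\cup A\cup M=V$, then $R\subseteq Y$, and $M\not\subseteq Y$ because $Y\cup A\ne V$. In that case exchange $M$ and $R$. So we may assume that $Y$ meets $M$ and $Y\cup A\cup M\ne V$. Then $Y'=Y\cap(A\cup M)$ is tight. Put $P=Y\cap M$. The set $A\cup P=A\cup Y'$ is tight, so $(A,\,P,\,R,\,B\cup(M-P))$ is a square. Let $X$ be an opposite set of it. We claim that $Y'\cup M$ is tight.

*Case 1: $X$ meets $P$.* By Lemma 2.3(ii), $X\cap M$ is tight. It meets $Y'$, and its union with $Y'$ is $Y'\cup M$.

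*Case 2: $R\not\subseteq X$.* The cotight set $B\cup M$ lies in $X\cup Y'$ and meets both sets. Also $X\cup Y'$ misses $A-Y$. So $X\cup Y'$ is tight by Lemma 2.2(iii). Its intersection with $A\cup M$ is $Y'\cup M$. This is tight because both sets miss $R-X$.

*Case 3: $X$ misses $P$ and contains $R$.* Then $A\cup R$ and $X$ cross, with intersection $R$ and union $V-P$. Both $Y'$ and $A\cup M$ are opposite to this pair. By (A4), $(Y'-X)\cup((A\cup M)-(A\cup R))=Y'\cup M$ is tight.

The claim shows that $(Y\cap A,\ M,\ R\cup(A-Y),\ B)$ is a square. This contradicts the minimality of $|A\cup B|$. ∎

Write $A=\{t\}$ and $B=\{s\}$. A tight set is *forward* if it contains $t$ and not $s$. It is *backward* if it contains $s$ and not $t$. Each of these two classes is closed under union and intersection, and a backward set exists by (b). By Lemma 2.3(i) and its dual, every other tight set either lies within $M$ or $R$, or has its complement within $M$ or $R$. Define
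$$\mathcal P=\{X\cap M\mid X\text{ is forward}\},\qquad \mathcal Q=\{X\cap M\mid X\text{ is backward}\}.$$
A subset $P$ of $M$ is in $\mathcal P$ iff $P+t$ is tight, and in that case $(P\cup R)+t$ is tight too. In particular $\emptyset,M\in\mathcal P$. The nonempty members of $\mathcal Q$ are tight, by Lemma 2.3(ii). Duality replaces each member of $\mathcal P$ and of $\mathcal Q$ by its complement in $M$.

**Lemma 5.3.**

(i) The sets $P\in\mathcal P$ and the sets $M-Q$, $Q\in\mathcal Q$, together form a chain.

(ii) If $P\subsetneq P'$ are in $\mathcal P$, then $P\subseteq M-Q\subseteq P'$ for some $Q\in\mathcal Q$.

(iii) If $Q'\subsetneq Q$ are in $\mathcal Q$, then $M-Q\subseteq P\subseteq M-Q'$ for some $P\in\mathcal P$.

(iv) Let $P\in\mathcal P$ and $Q\in\mathcal Q$ be disjoint. Let $Y$ be a tight set, contained in neither, with $P\cup Y\cup Q=M$. Then $P\cup Y\in\mathcal P$ and $Q\cup Y\in\mathcal Q$.

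**Proof.** Throughout, $X$ and $X'$ denote backward sets with $X\cap M=Q$ and $X'\cap M=Q'$.

(i) Suppose $P,P'\in\mathcal P$ are incomparable. Then $(P\cap P')+t$ and the three sets $P-P'$, $P'-P$, $R$ violate Lemma 5.1.

Suppose $Q,Q'\in\mathcal Q$ are incomparable. If they are disjoint, the tight sets $Q\cup Q'$, $X$, $X'$ form a triangle that omits $t$, contrary to (A2). If they meet, then $Q\cap Q'$ and the three sets $Q-Q'$, $Q'-Q$, $(X\cap X')-M$ violate Lemma 5.1.

Finally suppose $P$ and $M-Q$ are incomparable. This means that $P\cap Q\ne\emptyset$ and $P\cup Q\ne M$, a condition preserved by duality. One of $X$ and $V-X$ meets $R$, so we may assume $X$ does. Then $X$, $P+t$, $R+t$ is a triangle that misses $M-(P\cup Q)$, contrary to (A2).

(ii) Take an opposite set of the square $(P+t,\ P'-P,\ R,\ (M-P')+s)$. It is backward, and its intersection with $M$ is the desired $Q$.

(iii) If $Q'=\emptyset$ take $P=M$. Otherwise the tight sets $Q$ and $X'$ cross, with intersection $Q'$. By (b) some tight set $Y$ contains $(M-Q)+t$ and misses $Q'$. If $s\notin Y$, then $Y$ is forward. If $s\in Y$, then $Y$, $M+t$, $X'$ is a triangle, so $Y\cap(M+t)$ is tight. In both cases take $P=Y\cap M$.

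(iv) The cotight set $V-X$ lies in the union of $(P\cup R)+t$ and $Y$, and it meets both. By Lemma 2.2(iii) this union is tight, so $P\cup Y\in\mathcal P$. The cotight set $(M-P)+s$ lies in $X\cup Y$ and meets both sets. So $X\cup Y$ is tight, and $Q\cup Y\in\mathcal Q$. ∎

**Lemma 5.4.** Consecutive sets of the chain in Lemma 5.3(i) differ by one vertex. The tight subsets of $M$ are exactly the nonempty sets $P\cap Q$. The cotight subsets of $M$ are exactly the nonempty sets $M-(P\cup Q)$. Here $P\in\mathcal P$ and $Q\in\mathcal Q$.

**Proof.** A nonempty set $P\cap Q=(P+t)\cap Q$ is tight. Dually, a nonempty set $M-(P\cup Q)$ is cotight.

Call the difference of two consecutive sets of the chain a *class*. By Lemma 5.3(ii) and (iii), two consecutive sets can be written as $P$ and $M-Q$, in some order. So each class has the form $P\cap Q$, or the form $M-(P\cup Q)$ with $P$ and $Q$ disjoint. In particular each class is tight or cotight.

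Let $Y\subseteq M$ be tight and not a proper subset of a class. We show that $Y$ is the intersection of a member of $\mathcal P$ and a member of $\mathcal Q$. It suffices to find $P$ and $Q$ as in Lemma 5.3(iv), since then $Y=(P\cup Y)\cap(Q\cup Y)$.

If $Y$ is a class, one of the two forms above settles the matter. Otherwise $Y$ is split by some $P\in\mathcal P$ or some $Q\in\mathcal Q$. In the first case $P\cup Y\in\mathcal P$, and Lemma 5.3(ii), applied to $P$ and $P\cup Y$, supplies $Q$. In the second case $Q\cup Y\in\mathcal Q$, and Lemma 5.3(iii), applied to $Q$ and $Q\cup Y$, supplies $P$. In both cases $Y$ meets the splitting set, which is disjoint from the set supplied. So $Y$ is contained in neither.

The dual statement holds for cotight subsets of $M$. Hence a tight or cotight subset of $M$ that splits a class is contained in that class. Forward and backward sets split no class, and neither do subsets of $R$. Thus every class is uncrossed. A class has at most $n-3$ vertices, so (a) and its dual show that it has one vertex. All the claims follow. ∎

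**Lemma 5.5.** If (a) and (b) hold and a square exists, then $\mathcal F$ is determined by its hosts.

**Proof.** The chain orders $M$, starting next to $t$. The corresponding chain orders $R$; write $\mathcal P_R,\mathcal Q_R$ for its two families. Let $C$ be the directed Hamiltonian cycle that goes from $t$ through $M$ in order to $s$, and returns through $R$ in reverse order.

An edge of the path through $M$ corresponds to the set $D$ of vertices of $M$ on the same side of it as $t$. Put the edge in $J$ if $D\in\mathcal P$, and in $I$ if $M-D\in\mathcal Q$. An edge of the path through $R$ corresponds in the same way to a set $D\subseteq R$. Put it in $I$ if $D\in\mathcal P_R$, and in $J$ if $R-D\in\mathcal Q_R$. An edge may be in both $I$ and $J$.

For distinct edges $i,j$ of $C$, let the *arc* $[i,j]$ be the set of vertices that follow $i$ and precede $j$. We claim
$$\mathcal F=\{\,[i,j]\mid i\in I,\ j\in J,\ i\ne j\,\}.\tag{3}$$
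The arcs in (3) with $i$ on the path through $R$ and $j$ on the path through $M$ are exactly the forward sets, because forward sets are closed under union. The arcs with $i$ on the path through $M$ and $j$ on the path through $R$ are exactly the backward sets, by (A4). The arcs with $i$ and $j$ on the same path are exactly the remaining tight sets, by Lemma 5.4. This proves (3), so $C$ is a host.

Let $Z$ be a cut that is not tight. If $Z$ is not an arc, $C$ enters it at least twice. Otherwise $Z=[i,j]$ with $i\notin I$ or $j\notin J$. In the first case add a second copy of $i$ to $C$. In the second case add the reverse of $j$. The new edge enters $Z$, and by (3) it enters no tight set. ∎

**Lemma 5.6.** If (a) holds and no square exists, then $\mathcal F$ is determined by its hosts.

**Proof.** Every tight set is uncrossed, so it has size $1$ or $n-1$. Hence every directed Hamiltonian cycle is a host. A cut $Z$ with $2\le|Z|\le n-2$ is entered twice by some such cycle. By duality it remains to consider a set $Z=\{v\}$ that is not tight.

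If some $u\ne v$ has $\{u\}$ not cotight, then the edge $uv$ enters no tight set. Add it to a Hamiltonian cycle. Otherwise $\{u\}$ is cotight for every $u\neq v$. Then $n\ge3$, and (A3) for $\overline{\mathcal F}$ shows that $\{v\}$ is not cotight. So the digraph with edges $uv$ and $vu$ for all $u\ne v$ is a host. It enters $Z$ exactly $n-1\geq 2$ times. ∎

Lemma 5.6 covers the base case $n=2$. This completes the proof of Theorem 2.1.

## 6. Realizing a family

This section turns hosts into networks and draws consequences.

**Theorem 6.1.** For a nonempty family $\mathcal F$ of cuts of $V$, the following are equivalent.

(i) $\mathcal F$ is the family of minimum cuts of a strongly connected network on $V$.

(ii) $\mathcal F$ is admissible.

(iii) $\mathcal F$ is determined by its hosts.

(iv) $\mathcal F$ is the family of minimum cuts of an integral network on $V$ with connectivity $1\le\lambda\le n(n-1)$ and all capacities at most $\lambda+1$.

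**Proof.** Lemma 2.1 shows that (i) implies (ii), and Theorem 2.1 shows that (ii) implies (iii). Clearly (iv) implies (i).

Assume (iii). Choose a host $H_1$. Suppose $H_1,\dots,H_k$ have been chosen, and some cut $Z\notin\mathcal F$ is entered exactly once by each of them. Then choose a host $H_{k+1}$ that enters $Z$ at least twice.

Regard hosts as vectors in $\mathbf R^{n(n-1)}$. The equation $\rho(Z)=1$ shows that $H_{k+1}$ is outside the affine hull of its predecessors. All hosts lie in the hyperplane $\rho(X)=1$, for any fixed $X\in\mathcal F$. So the process stops with $k\le n(n-1)$.

The network $H_1+\dots+H_k$ has $\rho=k$ on $\mathcal F$ and $\rho>k$ on all other cuts. Lowering the capacities above $k+1$ to $k+1$ preserves both properties. ∎

**Corollary 6.1.** For every strongly connected network, some strongly connected digraph on the same vertices, with no parallel edges and at most $2n-2$ edges, enters each minimum cut exactly once.

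**Proof.** Take a host and delete edges for as long as it stays strongly connected. The result is still a host and has no parallel edges. It is the union of a spanning out-tree and a spanning in-tree. ∎

The host cannot always be a subgraph of the network. Give each edge of the Petersen graph both directions. Every singleton is then a minimum cut, so a host must be a Hamiltonian cycle, and the Petersen graph has none.

The corollary has a polyhedral form. Consider the polyhedron of networks on $V$ that satisfy $\rho(X)\ge1$ for every cut $X$. Turn any nonempty collection of these constraints into equations. If the resulting face is nonempty, any of its points has connectivity one, and all the chosen cuts are minimum for it. So the face contains a 0-1 point.

Next we obtain the converse of Lemma 8.1 of [G93]. A family is *intersecting* if it contains the union and intersection of any two members that meet.

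**Corollary 6.2.** Let $s\in V$, and let $\mathcal F$ be a nonempty family of nonempty subsets of $V-s$. Then $\mathcal F$ is the family of minimum cuts of a strongly connected network iff it is intersecting and contains no triangle.

**Proof.** The conditions are necessary by (A1) and (A2). Conversely, they give (A1) and (A2) for $\mathcal F$. The other requirements are vacuous, since no member of $\mathcal F$ contains $s$ and every member of $\overline{\mathcal F}$ does. ∎

The bound on $\lambda$ in Theorem 6.1(iv) cannot be replaced by a constant.

**Theorem 6.2.** For each even $n\ge4$ there is a strongly connected network on $n$ vertices with the following property. Every strongly connected integral network on the same vertices with the same minimum cuts has $\lambda\ge(n-2)/4$.

**Proof.** Let $V$ consist of vertices $s,c$ and two sets $L,T$, each of size $k=(n-2)/2$. Let $\mathcal F$ contain all singletons except $\{s\}$. Let it also contain each set $S+c$ where $S\subseteq L\cup T$, and $S$ either misses $T$ or contains $L$. This family is intersecting. It has no triangle, since all members of size greater than one contain $c$. By Corollary 6.2 it is realized by some network.

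Consider an integral realization, and take $x\in L$ and $y\in T$. The set $Z=(L-x)+y+c$ is not in $\mathcal F$. The set $L+c$ is in $\mathcal F$, and so are its intersection and union with $Z$. By (1), $\rho(Z)=\lambda+d(\{x\},\{y\})$. So $d(\{x\},\{y\})\ge1$.

Thus the edges between $L$ and $T$ have total capacity at least $k^2$. Each of the $2k$ vertices of $L\cup T$ has in-degree $\lambda$. Hence $2k\lambda\ge k^2$. ∎

We have not closed the gap between this linear bound and the quadratic bound of Theorem 6.1.

## 7. Independence of the axioms

This section shows that each axiom, and each half of (A2), is needed. Every example below violates the indicated condition, while it and its complement satisfy all the other conditions. We write $123$ for $\{1,2,3\}$.

The first four examples have $V=1234$.

- The family $\{12,13\}$ violates (A1).
- The family of all nonempty subsets of $123$ violates the covering condition of (A2).
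- The family $\{1,12,13,123,234\}$ violates the intersection condition of (A2), at the triangle $12,13,234$.
- The family of all singletons violates (A3).

The last example works for every $n\ge4$, and each of its proper subfamilies is admissible. So (A3) cannot be replaced by closure rules that have a bounded number of members in their hypothesis.

For (A4), take the directed cycle $1,2,\dots,6$, and let $e_k$ be the edge entering $k$. Put $I=\{e_1,e_3,e_4,e_5\}$ and $J=\{e_1,e_2,e_4,e_6\}$. Give an edge of the cycle capacity $1$ if it is in $I$ and $2$ otherwise. Give its reverse capacity $0$ if the edge is in $J$ and $1$ otherwise. The minimum cuts are the arcs described in (3), namely
$$1,\ 3,\ 5,\ 45,\ 56,\ 123,\ 156,\ 345,\ 456,\ 1456,\ 3456,\ 12345,\ 12356,\ 13456.$$
Let $\mathcal F$ be this family with $345$ deleted. It violates (A4), as shown by $X=123$, $Y=156$, $Z=3456$, $Z'=45$.

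The full list is admissible. So to verify (A1)–(A3) for $\mathcal F$ and $\overline{\mathcal F}$, we need only check that none of them forces $345$ back in.

The only way to write $345$ as an intersection of two members is $12345\cap3456$. These two sets do not cross. They lie in no triangle, because the only member contained in $126$ is $1$.

The only way to write $345$ as a union of two members is $3\cup45$. These two sets do not cross. Their complements lie in no triangle of $\overline{\mathcal F}$, because the only member of $\overline{\mathcal F}$ contained in $345$ is $4$.

Finally, (A3) can produce a member only when its complement is already present, and $126\notin\mathcal F$.
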